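\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\om}{\textsc{OneMax}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Po}{Po}
\DeclareMathOperator{\Var}{Var}

\title{The Smallest Efficient Population Size of the Univariate Marginal Distribution Algorithm on OneMax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how few samples per generation the Univariate Marginal Distribution Algorithm (UMDA) needs to optimize OneMax in polynomial time. If $\mu$ of $\lambda=\Theta(\mu)$ samples are selected, the known upper bounds require $\mu=\Omega(\log n)$, and it has been conjectured that smaller populations need superpolynomial time. We prove the conjecture for $\lambda\le e\mu$ and refute it for every constant ratio $\lambda/\mu>e$.

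If $\mu/\lambda\to\gamma\in(0,1/e)$, there is a sharp phase transition at
\[
\lambda^*=\frac{\ln n}{b(\gamma)\log^* n},
\]
where $\log^*$ is the iterated logarithm and $b(\gamma)$ is an explicit relative entropy. For $\lambda\sim\alpha\lambda^*$, the expected runtime is $O(n\log n)$ if $\alpha>1$ and $\exp(n^{1-\alpha+o(1)})$ if $\alpha<1$. Over all choices of~$\mu$, the smallest $\lambda$ that gives polynomial runtime is $(c^*+o(1))\ln n/\log^* n$, where $c^*=1/\ln(e^2/(e^2-1))\approx 6.877$.
\end{abstract}

\section{Introduction}

An estimation-of-distribution algorithm (EDA) searches by repeatedly drawing samples from a probability distribution and refitting the distribution to the best of them. The number of samples is its main parameter. Large samples are expensive, while small ones let chance decide where the distribution moves. Much of the running time analysis of EDAs since the work of Droste~\cite{Droste} has been concerned with this trade-off; see~\cite{KWsurvey} for a survey.

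The \emph{Univariate Marginal Distribution Algorithm} (UMDA~\cite{MP}) draws $\lambda$ bit strings from a product distribution and selects the best~$\mu$. Their marginals, called \emph{frequencies} and kept between the \emph{borders} $1/n$ and $1-1/n$, define the next distribution. Its standard benchmark is \om{}, the number of ones in a string. Dang and Lehre~\cite{DL} proved the bound $O(n\log n\log\log n)$ for a logarithmic population. Witt~\cite{Witt} showed that the expected running time is $O(\lambda n)$ if $\lambda=(1+\beta)\mu$ for a constant $\beta>0$ and $c\log n\le\mu\le n^{1-\Omega(1)}$ for a large constant~$c$. Dang, Lehre and Nguyen~\cite{DLN} independently obtained this bound for $c\log n\le \mu\le\sqrt{(1-\Omega(1))n}$ and sufficiently large $\lambda/\mu$. With $\mu=c\log n$, these results match the lower bound $\Omega(n\log n)$ that Krejca and Witt~\cite{KWlower} proved for constant ratios.

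None of the upper bounds applies below $\log n$. Witt~\cite[end of Section~4]{Witt} expected a phase transition there, with exponential running times for $\mu=o(\log n)$. The survey~\cite{KWsurvey} records the conjecture that the UMDA does not optimize \om{} in polynomial time if $\lambda\le c\log n$ for a small constant $c>0$. Related algorithms do behave in this way, namely iteration-best ant colony optimization~\cite{NSW} and the $(1,\lambda)$~EA~\cite{JS,RS}.

We show that the answer for the UMDA depends on the selection pressure. Let
\[
D(a\,\|\,p)=a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p}
\]
be the binary relative entropy, and define
\begin{equation}\label{eq:b}
b(\gamma)=\min_{0\le z\le1}D\bigl(\gamma(1-z)\,\big\|\,e^{-1-z}\bigr)\qquad(0\le\gamma\le 1/e).
\end{equation}
This function is continuous, it vanishes only at $\gamma=1/e$, and its maximum is $b(0)=\ln(e^2/(e^2-1))$. For example, $b(1/10)\approx0.112$ and $b(1/4)\approx0.026$. Our results are as follows.

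\begin{itemize}
\item If $\mu/\lambda\to\gamma\in(0,1/e)$, the conjecture is false. For $\lambda\sim c\ln n/\log^*n$, the expected running time has the optimal order $n\log n$ if $c\,b(\gamma)>1$. It is $\exp(n^{1-c\,b(\gamma)+o(1)})$ if $c\,b(\gamma)<1$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item If $\mu\ge\lambda/e$, the conjecture is true. The running time is at least $\exp(ne^{-O(\lambda)})$ (Theorem~\ref{thm:weak}). Together with Witt's upper bound, this places the transition at $\Theta(\log n)$ for every constant ratio $1<\lambda/\mu\le e$.
\item If $\mu$ may be chosen freely, the smallest efficient population size is
\[
\lambda=(1+o(1))\frac{\ln n}{b(0)\log^*n}
\]
(Corollary~\ref{cor:min}).
\end{itemize}

The iterated logarithm arises as follows. Near the optimum, a frequency at the lower border is repaired at a rate of about $\lambda/n$ per generation. The algorithm is efficient if frequencies fall from the upper to the lower border at a smaller total rate. Such a fall starts with a single zero, which has to spread through the selected individuals. If $\lambda\le e\mu$, the zero can spread gradually, and the whole fall has probability $e^{-O(\lambda)}$. If $\lambda/\mu>e$, selection normally removes all new zeros at once. Every generation that they survive then costs a factor $e^{-(b(\gamma)+o(1))\lambda}$, so the zero has to spread quickly. At a comparable cost, however, one generation can only raise its share from $1/y$ to about $1/\ln y$. Hence the most likely fall takes about $\log^*n$ generations and has probability $\exp(-(b(\gamma)+o(1))\lambda\log^*n)$.

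Below $\log n$, a Chernoff bound for one generation only gives a failure probability of $n^{-o(1)}$. Such failures occur many times in a run, so the upper bound has to show that the algorithm recovers from them.

Section~\ref{sec:prelim} introduces the process and our tools. Section~\ref{sec:above} proves the upper bound and Section~\ref{sec:below} the lower bounds. After the conclusions, the appendix proves the inequality for Poisson distributions that identifies the constant~$b(\gamma)$.

\paragraph{Related work.}
For $\mu=1$, the UMDA is the $(1,\lambda)$~EA up to initialization. Rowe and Sudholt~\cite{RS} located the threshold of that algorithm at $\log_{e/(e-1)}n\approx2.18\ln n$. Our results show that selecting several individuals instead of one reduces the required number of samples by an unbounded factor.

The ratio $\lambda/\mu=e$ is known to be critical for the $(\mu,\lambda)$~EA~\cite{Lehre,ADY}, because a fraction $1/e$ of the offspring are unmutated. We use this observation as well. As in~\cite{RS,ADY}, our lower bounds compare the rates of losses and gains by an exponential potential in the style of Hajek~\cite{Hajek}. Measuring progress by the sum of the frequencies follows~\cite{NSW,Witt}. Other effects of random fluctuations in EDAs are studied in~\cite{DZ,LSW}.

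\section{Preliminaries}\label{sec:prelim}

The UMDA has integer parameters $1\le\mu<\lambda$ and starts with $p_{0,1}=\dots=p_{0,n}=1/2$. On \om{}, generation $t=0,1,\dots$ consists of three steps.
\begin{enumerate}
\item Sample $\lambda$ strings from $\{0,1\}^n$. All bits are independent, and bit $i$ is one with probability~$p_{t,i}$.
\item Select the $\mu$ strings with the fewest zeros, breaking ties uniformly at random.
\item Let $p_{t+1,i}$ be the fraction of selected strings with a one at position~$i$. Move it to the nearest border if it lies outside $[1/n,1-1/n]$.
\end{enumerate}
The \emph{running time} $T$ is the number of samples until $1^n$ is sampled.

Throughout the paper, $\lambda=O(\log n)$ and $n$ is sufficiently large. We put $\ell_0=n$ and $\ell_{t+1}=\max\{1,\ln\ell_t\}$, so that $\log^*n=\min\{t\mid\ell_t=1\}$. We write $x^+=\max\{x,0\}$ and $\E(X;A)=\E(X\mathbf 1_A)$, and $\|x\|$ is the distance from $x$ to the nearest integer.

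It is convenient to count zeros. Let $q_{t,i}=1-p_{t,i}$. For $t\ge1$, let $Z_{t,i}$ be the number of zeros at position $i$ among the individuals selected in generation $t-1$. The vector of these counts is the \emph{state} at time~$t$. Position $i$ is
\begin{itemize}
\item \emph{correct} if $Z_{t,i}=0$, in which case $q_{t,i}=1/n$;
\item \emph{wrong} if $Z_{t,i}=\mu$, in which case $q_{t,i}=1-1/n$;
\item \emph{open} otherwise, in which case $q_{t,i}=Z_{t,i}/\mu$.
\end{itemize}
A state is \emph{settled} if no position is open, and \emph{clean} if all positions are correct. Let $K_t$ be the number of wrong positions, and let
\[
W_t=\frac1\mu\sum_iZ_{t,i},\qquad M_t=\max_iq_{t,i}.
\]
A sample of generation $t$ has at most $W_t+1$ zeros in expectation. When we start the process in a given state, we count time from~$0$ again.

\subsection{Tools from Probability Theory}

A sum $Y$ of independent Bernoulli variables is called \emph{Poisson binomial}. We use the following known facts.
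\begin{enumerate}
\item[(P1)] $\Pr(Y\ge y)\le(e\E(Y)/y)^y$ for $y\ge\E(Y)$. This Chernoff bound is at most $2^{-y}$ if $y\ge6\E(Y)$.
\item[(P2)] $\Pr(Y=j)\le1/(2\sqrt{\Var(Y)})$ for all $j$~\cite{BCV}.
\item[(P3)] If all success probabilities are at most $\eps<1$, then $\Pr(Y=j)\le(1-\eps)^{-1}\Pr(\Po(\E(Y))=j)$ for all $j$~\cite[Theorem~1]{DW}. Here $\Po(x)$ is a Poisson variable with mean~$x$.
\item[(P4)] $\Pr(\Bin(\lambda,p)=j)\ge e^{-\lambda D(j/\lambda\,\|\,p)}/(\lambda+1)$ for $0\le j\le\lambda$.
\item[(P5)] A binomial variable with mean $x$ is at most $\lceil x\rceil$ with probability at least $1/2$~\cite{KB}. By taking limits, the same holds for $\Po(x)$.
\end{enumerate}
We also use two drift theorems for a non-negative process $X_t$ that runs until a stopping time. If its expected decrease per step is at least $d$, it stops after at most $X_0/d$ expected steps (additive drift~\cite{HY}). If $X_t\ge1$ until it stops and the expected decrease is at least $dX_t$, the bound is $(1+\ln X_0)/d$ (multiplicative drift~\cite{DJW}).

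The next lemma measures the gain from keeping the better of two samples.

\begin{lemma}\label{lem:pair}
Let $X,X'$ be independent copies of a Poisson binomial variable with variance $v$. Put $\bar v=\min\{v,\sqrt v\}$ and $X_{\min}=\min\{X,X'\}$. Then $\E(X_{\min})\le\E(X)-\bar v/3$. If $0\le\eta\le1$ and $\eta^2v\le1$, then also
\[
\E\bigl(e^{\eta(X-\E(X))}\bigr)\le e^{\eta^2v},\qquad
\E\bigl(e^{\eta(X_{\min}-\E(X))}\bigr)\le e^{-\eta\bar v/3+4\eta^2v}.
\]
\end{lemma}

\begin{proof}
We may assume $v>0$. The difference $\Delta=X-X'$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$. Thus $\E(\Delta^2)=2v$ and $\E(\Delta^4)\le2v+12v^2$. By H\"older's inequality,
\[
\E(|\Delta|)\ge\frac{\E(\Delta^2)^{3/2}}{\E(\Delta^4)^{1/2}}\ge\frac{2v}{\sqrt{1+6v}}\ge\frac{2\bar v}{3}.
\]
The first claim follows from $X_{\min}=(X+X'-|\Delta|)/2$.

For the second claim, apply $e^y\le1+y+y^2$, valid for $|y|\le1$, to each centered Bernoulli summand. For the third, note that $e^y-1-y\ge0$ and that $X_{\min}$ equals $X$ or~$X'$. Hence
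\[
\E\bigl(e^{\eta(X_{\min}-\E(X))}\bigr)\le1-\frac{\eta\bar v}3+2\bigl(e^{\eta^2v}-1\bigr)\le1-\frac{\eta\bar v}3+4\eta^2v.\qedhere
\]
\end{proof}

The constant $b(\gamma)$ enters through the following lemma, which is proved in the appendix.

\begin{lemma}\label{lem:poisson}
Let $0<\gamma<1/e$.
\begin{enumerate}
\item The minimum in \eqref{eq:b} is attained at some $\zeta\in(0,1)$ with $\gamma\zeta<e^{-1-\zeta}$.
\item There is an increasing, concave, differentiable function $h$ on $[0,\infty)$ with $h(0)=0$ and the following property. For all $w\ge0$, all integers $m\ge1$ and $Y\sim\Po(w+1)$,
\[
\E\Bigl(\exp\bigl(-h'(w)(m-Y)^+/\gamma\bigr)\Bigr)\le\exp\bigl(-b(\gamma)+h'(w)(w-m)\bigr).
\]
\end{enumerate}
\end{lemma}

\subsection{On the Behavior of Single Positions}\label{sec:single}

Give each sample a \emph{key}, equal to its number of zeros plus an independent uniform number from $[0,1]$. Selection keeps the $\mu$ smallest keys. For the current state, let $F$ be the distribution function of a key, and let $F_i$ be that of a key computed without position~$i$. Then
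\begin{equation}\label{eq:F}
F_i(y-1)\le F(y)\le F_i(y)\qquad\text{for all }y.
\end{equation}

\begin{lemma}\label{lem:cut}
Let $\tau$ be the $(\mu+1)$-st smallest key in generation~$t$. Given the state and~$\tau$,
\[
Z_{t+1,i}\sim\Bin\Bigl(\mu,\;q_{t,i}\frac{F_i(\tau-1)}{F(\tau)}\Bigr).
\]
In particular, $Z_{t+1,i}$ is stochastically dominated by $\Bin(\mu,q_{t,i})$.
\end{lemma}

\begin{proof}
The keys are independent and continuously distributed. Given $\tau$ and the set of selected indices, the selected samples are therefore independent, and each is distributed as a sample conditioned on a key below~$\tau$. The probability that a sample has a zero at $i$ and a key below $\tau$ is $q_{t,i}F_i(\tau-1)$. This proves the first claim. The domination, which also appears in~\cite{Witt}, follows from~\eqref{eq:F}.
\end{proof}

Wrong positions do not influence selection as long as they receive only zeros. To exploit this, we call the UMDA on $n'\le n$ positions, with the unchanged borders $1/n$ and $1-1/n$, the \emph{reduced process}. Our notation and Lemma~\ref{lem:cut} apply to it as well.

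Suppose that $I$ is the set of wrong positions at some time. Generate each later bit from its own uniform number, setting the bit to one if this number is below the frequency. We say that $i\in I$ is \emph{touched} when one of its uniform numbers is below $1/n$. A position of $I$ receives only zeros until it is touched. The uniform numbers outside $I$ and the tie-breakers drive a reduced process with $n'=n-|I|$. This process is independent of the touches, and it agrees with the UMDA outside $I$ until the first touch.

\section{Above the Phase Transition}\label{sec:above}

The following theorem shows that sublogarithmic populations can be efficient.

\begin{theorem}\label{thm:upper}
Let $\mu/\lambda\to\gamma\in(0,1/e)$ and $c\ln n/\log^*n\le\lambda=O(\log n)$ for a constant $c>0$. Put $\alpha=c\,b(\gamma)$. If $\alpha>1$, then $\E(T)=O(n\log n)$. If $\alpha\le1$, then $\E(T)\le\exp(n^{1-\alpha+o(1)})$.
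\end{theorem}

The assumptions of the theorem hold throughout this section. In particular, terms $e^{-\Omega(\mu)}$ absorb all factors that are polylogarithmic in~$n$.

We first show that $W_t$ drifts downwards up to an error of $e^{-\Omega(\mu)}$. This is enough far from the optimum. Close to the optimum, the gain per generation is smaller than this error. There we consider whole excursions from one settled state to the next, and show that the error almost always disappears before the excursion ends.

Fix a constant $\delta\in(0,1)$ with $(1+\delta)\gamma<1/e$, and put $\xi=\delta/24$ and $\nu=\lceil\delta\mu\rceil$. A sample is \emph{intact} if it has no zero at a correct position. This has probability at least $(1-1/n)^n=1/e-o(1)$. Let $\good$ be the event that the current generation has at least $\mu+\nu$ intact samples. By Hoeffding's inequality, $\Pr(\good^c)=e^{-\Omega(\mu)}$ in every state.

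Let $v_t=\sum q_{t,i}(1-q_{t,i})$, where the sum is over the open and the wrong positions. An open position contributes at least $\|Z_{t,i}/\mu\|/2\ge1/(2\mu)$, and a wrong one at least $1/(2n)$. Therefore
\begin{equation}\label{eq:v}
\tfrac12\max\{\|W_t\|,\,W_t/n\}\le v_t\le W_t,
\end{equation}
and $v_t\ge1/(2\mu)$ in unsettled states.

Call a continuous, piecewise continuously differentiable function $f$ on $[0,\infty)$ \emph{admissible} if $1/2\le f'\le\ln^3n$ and $f'(w)e^{-\xi\mu w}$ is non-increasing.

\begin{lemma}\label{lem:drift}
For every admissible $f$ and every state at time $t$,
\[
\E(f(W_{t+1}))\le f\bigl(W_t-\xi\min\{1,v_t\}\bigr)+e^{-\Omega(\mu)},
\]
uniformly in $f$ and the state. If the state is unsettled, then $\E(f(W_{t+1}))\le f(W_t)-\xi/(5\mu)$.
\end{lemma}

\begin{proof}
Write $W=W_t$, $W'=W_{t+1}$, $v=v_t$ and $\bar v=\min\{v,\sqrt v\}$. Condition on $\good$ and consider the first $\mu+\nu$ intact samples. Their numbers of zeros are independent Poisson binomial variables with mean at most $W$ and variance~$v$. Form $\nu$ pairs among them and discard the worse member of each pair. The remaining $\mu$ samples have at least $\mu W'$ zeros in total.

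Put $\eta=\xi/\max\{1,\sqrt v\}$, so that $\eta v=\xi\bar v$. Since $\nu\ge24\xi\mu$, Lemma~\ref{lem:pair} gives
\begin{equation}\label{eq:mgf}
\E\bigl(e^{\eta\mu(W'-W)}\mid\good\bigr)\le e^{-\nu\eta\bar v/3+4\mu\eta^2v}\le e^{-4\xi\bar v\eta\mu}.
\end{equation}

Let $w_0=W-2\xi\bar v$, which is non-negative by~\eqref{eq:v}. We always have $W'\le\bar Y$, where $\bar Y$ is the average number of zeros in all $\lambda$ samples. The mean of $\bar Y$ differs from $W$ by at most~$1$, and its variance is at most $v+1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bad}
\E\bigl((W'-w_0)^+;\good^c\bigr)\le(1+\sqrt v)\,e^{-\Omega(\mu)}.
\end{equation}

\textbf{Case 1:} $v\le1$. Then $\eta=\xi$. By admissibility, $f(w)$ is an increasing concave function of $e^{\xi\mu w}$. Jensen's inequality and \eqref{eq:mgf} give $\E(f(W')\mid\good)\le f(w_0)$. With \eqref{eq:bad} and $f'\le\ln^3n$, we obtain $\E(f(W'))\le f(w_0)+e^{-\Omega(\mu)}$.

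\textbf{Case 2:} $v>1$. From $y^+\le e^{\eta\mu y}/(\eta\mu)$ and \eqref{eq:mgf}, we get
\[
\E\bigl((W'-w_0)^+\mid\good\bigr)\le\frac{\sqrt v}{\xi\mu}\,e^{-2\xi^2\mu}.
\]
Together with \eqref{eq:bad} and the two bounds on $f'$, this yields
\[
\E(f(W'))\le f(w_0)+\sqrt v\,e^{-\Omega(\mu)}\le f(w_0+\xi\sqrt v)\le f(W-\xi).
\]

The last claim of the lemma follows from $v\ge1/(2\mu)$ and $f'\ge1/2$.
\end{proof}

The next lemma is the source of the iterated logarithm.

\begin{lemma}\label{lem:return}
Let $L$ be the largest $t$ with $\ell_t\ge(\log^*n)^2$. Start the reduced process in the clean state. With probability at least $1-n^{-\min\{\alpha,2\}+o(1)}$, its next settled state is reached within $L$ generations and is clean.
\end{lemma}

\begin{proof}
We have $L\le\log^*n\le L+1+\log^*((\log^*n)^2)$, so $L=(1-o(1))\log^*n$. We show that no position can collect many zeros within $L$ generations, and that zeros are unlikely to persist for so long.

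\textbf{Step 1: all $q_{t,i}$ stay small.} Let $R=2+10(\ln n)/\mu=O(\log^*n)$. Suppose $M_t\le a<1$, and put $a'=R/\ln(1/a)$. As $\sqrt a\ln(1/a)\le2/e$, we have $a'\ge e\sqrt a\ge 1/n$. By Lemma~\ref{lem:cut} and (P1),
\[
\Pr(Z_{t+1,i}\ge a'\mu)\le(ea/a')^{a'\mu}\le a^{a'\mu/2}=e^{-R\mu/2}\le n^{-5}.
\]
Thus $M_{t+1}\le a'$ with probability at least $1-n^{-4}$. For $t<L$ and $a=2R/\ell_t$, we have $\ln(1/a)=\ell_{t+1}-\ln(2R)\ge\ell_{t+1}/2$, and hence $a'\le2R/\ell_{t+1}$. Since $M_0=1/n$, induction shows that with probability at least $1-n^{-3}$,
\[
M_t\le\frac{2R}{\ell_t}\le\eps:=\frac{2R}{(\log^*n)^2}=o(1)\qquad\text{for all }t\le L.
\]

\textbf{Step 2: all samples have few zeros.} If $W_t\le7^t\log_2n$, then by (P1) a sample of generation $t$ has more than $7^{t+1}\log_2n$ zeros with probability at most $n^{-7}$. Note that $7^L=o(\log n)$. By induction, with probability at least $1-n^{-6}$, no sample in the first $L$ generations has more than $m^*=\lceil\ln^2n\rceil$ zeros.

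\textbf{Step 3: zeros do not persist.} Let $A_t$ be the event that $W_1,\dots,W_t>0$, that $M_0,\dots,M_t\le\eps$, and that no sample in generations $0,\dots,t-1$ has more than $m^*$ zeros. Let $h$ be the function from Lemma~\ref{lem:poisson} for the ratio $\mu/\lambda$.

Condition on a history in $A_t$, and write $w=W_t$ and $\vartheta=h'(w)\lambda/\mu$. Let $Y_1,\dots,Y_\lambda$ be the numbers of zeros in the samples of generation~$t$. If the worst selected sample has $m$ zeros, then
\[
\mu W_{t+1}=\mu m-\sum_{j=1}^\lambda(m-Y_j)^+.
\]
On $A_{t+1}$ we have $1\le m\le m^*$. By concavity, $\lambda h(W_{t+1})\le\lambda h(w)+\vartheta\mu(W_{t+1}-w)$. Summing over the possible values of $m$ gives
\[
\E\bigl(e^{\lambda h(W_{t+1})};A_{t+1}\bigr)\le e^{\lambda h(w)}\sum_{m=1}^{m^*}e^{\vartheta\mu(m-w)}\Bigl(\E\bigl(e^{-\vartheta(m-Y_1)^+}\bigr)\Bigr)^\lambda .
\]
The function $e^{-\vartheta(m-y)^+}$ is non-decreasing in $y$, and $\E(Y_1)\le w+1$. By (P3) and Lemma~\ref{lem:poisson},
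\[
\E\bigl(e^{-\vartheta(m-Y_1)^+}\bigr)\le(1-\eps)^{-1}e^{-b(\mu/\lambda)+h'(w)(w-m)}.
\]
Since $\vartheta\mu=\lambda h'(w)$, the sum over $m$ is at most $m^*(1-\eps)^{-\lambda}e^{-b(\mu/\lambda)\lambda}=e^{-(b(\gamma)-o(1))\lambda}$. We iterate this bound, using $h(0)=0$ and $h\ge0$, and obtain
\[
\Pr(A_L)\le e^{-(b(\gamma)-o(1))\lambda L}\le n^{-\alpha+o(1)}.
\]

If the events of Steps~1 and~2 occur and $A_L$ does not, then $W_t=0$ for some $1\le t\le L$, and no position has become wrong in the meantime.
\end{proof}

We can now bound the effect of an excursion. Let $k_0=n/\ln^2n$.

\begin{lemma}\label{lem:excursion}
There is a constant $c_0>0$ with the following property. Start the UMDA in a settled state with $1\le k\le2k_0$ wrong positions. Then the number $K'$ of wrong positions in the next settled state satisfies, uniformly in~$k$,
\[
\E(K')\le k-\frac{2c_0k\mu}{n}+n^{-\min\{\alpha,2\}+o(1)}.
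\]
\end{lemma}

\begin{proof}
Let $I$ be the initial set of wrong positions and $\sigma\ge1$ the time of the next settled state, so that $K'=W_\sigma$. Define
\[
g(w)=\begin{cases}\frac12(w-k)+\frac12\bigl(e^{\xi\mu(w-k)}-1\bigr)&\text{if }w\le k,\\ w-k&\text{if }w\ge k.\end{cases}
\]
This function is admissible. It satisfies $g(w)\le(w-k)^+$ for all $w$, and $g(j)\ge j-k$ for all integers $j\ge0$. By Lemma~\ref{lem:drift}, $\sigma$ is almost surely finite, and $g(W_t)$ is a bounded supermartingale for $1\le t\le\sigma$. Let $\good$ refer to generation~$0$. By optional stopping,
\[
\E(K'-k)\le\E\bigl(g(W_1);\good\bigr)+\E\bigl((W_{\min\{\sigma,L\}}-k)^+;\good^c\bigr).
\]

Intact samples have at most $k$ zeros, so $g(W_1)\le0$ on~$\good$. Given $\good$, one of the first $\mu$ intact samples has a one in $I$ with probability $1-(1-1/n)^{k\mu}\ge k\mu/(2n)$. In that case $W_1\le k-1/\mu$, and so $g(W_1)\le-(1-e^{-\xi})/2$. Hence the first term is $-\Omega(k\mu/n)$.

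For the second term, Step~2 of the previous proof applies equally to the zeros outside~$I$. Thus $W_{\min\{\sigma,L\}}-k\le m^*$, except with probability $n^{-6}$. Moreover, this difference is zero unless $I$ is touched within $L$ generations or the reduced process violates the conclusion of Lemma~\ref{lem:return}. A touch has probability at most $Lk\lambda/n$ and is independent of~$\good$. The second term is therefore at most
\[
n^{-5}+m^*\Bigl(e^{-\Omega(\mu)}\frac{Lk\lambda}{n}+n^{-\min\{\alpha,2\}+o(1)}\Bigr)=o\Bigl(\frac{k\mu}n\Bigr)+n^{-\min\{\alpha,2\}+o(1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:excursion}, there is a number $k^*=n^{1-\min\{\alpha,2\}+o(1)}$ such that
\begin{equation}\label{eq:mult}
\E(K')\le(1-c_0\mu/n)\,k\qquad\text{for all integers }k^*<k\le2k_0.
\end{equation}
After generation $0$, we divide the run into rounds. A round starts in an arbitrary state and consists of two phases and one final generation.

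\textbf{Phase 1} lasts until $W_t\le k_0$. Put $\varphi(w)=\max\{w,k_0\}/n$, and define $f$ by $f(0)=0$ and
\[
f'(w)=1+\frac1{\|w\|+\varphi(w)+1/(\xi\mu)}+\frac{e^{-\xi\mu(\lceil w\rceil-w)}}{\varphi(w)}.
\]
We check that $f$ is admissible. Clearly $1\le f'\le1+2\ln^2n$. The denominator of the second term is at least $1/(\xi\mu)$ and decreases at rate at most~$1$, so this term has logarithmic derivative at most $\xi\mu$. The third term times $e^{-\xi\mu w}$ equals $e^{-\xi\mu\lceil w\rceil}/\varphi(w)$, which is non-increasing.

Integrating over unit intervals gives
\[
f(n)\le\sum_{k=0}^{n-1}\Bigl(1+2\ln\Bigl(1+\frac1{\varphi(k)}\Bigr)+\frac1{\xi\mu\varphi(k)}\Bigr)=O\Bigl(n+\frac{n\log\log n}{\mu}\Bigr)=O(n).
\]

Let $W=W_t>k_0$ and $d=\xi(\|W\|+W/n)/4$. By \eqref{eq:v}, $d\le\xi\min\{1,v_t\}$. We claim that $f'=\Omega(1/d)$ on $[W-d,W]$. If $\|W\|+W/n\ge1/\mu$, the denominator of the second term is $O(d)$ on this interval. Otherwise $W$ is an integer, because $\mu W$ is one, and $d\le1/\mu$. The third term is then at least $e^{-\xi}n/W=\Omega(1/d)$.

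Thus $f(W)-f(W-d)=\Omega(1)$. By Lemma~\ref{lem:drift} and additive drift, Phase~1 takes $O(n)$ expected generations.

\textbf{Phase 2} lasts until the state is settled with $K_t\le k^*$ or $K_t>2k_0$. Up to the first settled state, $W_t$ is a supermartingale by Lemma~\ref{lem:drift}. From then on, its values at the settled states form a supermartingale by~\eqref{eq:mult}. The final value therefore has expectation at most $k_0$. By Markov's inequality, the phase ends with $K_t\le k^*$ with probability at least $1/2$.

Let $N_s$ and $N_u$ count the generations of the phase that start in settled and in unsettled states. Multiplicative drift and \eqref{eq:mult} give $\E(N_s)=O((n/\mu)\log n)$. Summing the bounds of Lemma~\ref{lem:drift} for $f(w)=w$ over the phase gives
\[
\frac{\xi}{5\mu}\E(N_u)\le k_0+e^{-\Omega(\mu)}\E(N_s),
\]
so $\E(N_u)=O(n)$.

A round thus uses $O(\lambda n+n\log n)=O(n\log n)$ expected samples. In a settled state with at most $k^*$ wrong positions, a sample is optimal with probability at least $n^{-\lfloor k^*\rfloor}/4$. Hence every round finds the optimum with probability at least $n^{-\lfloor k^*\rfloor}/8$, whatever its initial state. It follows that $\E(T)=O(n^{1+\lfloor k^*\rfloor}\log n)$. If $\alpha>1$, then $\lfloor k^*\rfloor=0$. If $\alpha\le1$, the bound is at most $\exp(n^{1-\alpha+o(1)})$.
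\end{proof}

\section{Below the Phase Transition}\label{sec:below}

Our first lower bound shows that both the threshold and the exponent in Theorem~\ref{thm:upper} are exact.

\begin{theorem}\label{thm:lower}
Let $\mu/\lambda\to\gamma\in[0,1/e]$ and $\lambda\le c\ln n/\log^*n$ for a constant $c>0$ with $\alpha:=c\,b(\gamma)<1$. Then $T\ge\exp(n^{1-\alpha-o(1)})$ with probability $1-\exp(-n^{\Omega(1)})$.
\end{theorem}

The second one shows that a logarithmic population is necessary under weak selection.

\begin{theorem}\label{thm:weak}
There is an absolute constant $C$ such that the following holds. If $\lambda/e\le\mu<\lambda\le(\ln n)/(2C)$, then $T\ge\exp(ne^{-C\lambda})$ with probability $1-e^{-\Omega(\sqrt n)}$.
\end{theorem}

Both proofs rest on the next lemma, which turns a rate of losses into a lower bound on the running time.

\begin{lemma}\label{lem:blocks}
Let $\lambda\le\frac12\log_2n$, let $B\ge1$ be an integer, let $0<\rho\le1/2$, and assume $k_1:=\rho n/(8B\lambda)\ge1$. Suppose that for every $k\le k_1$, the reduced process on $n-k$ positions, started in any state without wrong positions, creates a wrong position within $B$ generations with probability at least~$\rho$. Then
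\[
\Pr\bigl(T\le2^{k_1/2}\bigr)\le2^{1-k_1/2}+e^{-\Omega(\sqrt n)}.
\]
\end{lemma}

\begin{proof}
Divide the generations $1,2,\dots$ into blocks of length $B$, and put $r=B\lambda/n$. Note that $k_1r=\rho/8\le1/16$.

Consider a block that starts with $k\ge1$ wrong positions, and let $H$ of them be touched during the block. Touches are independent, so $\E(2^H)\le(1+r)^k$. Let $S$ be the event that $H=0$ and that a further position is wrong at the end of the block. The block ends with at least $k-H+\mathbf 1_S$ wrong positions. If it samples the optimum, then $H=k$ and this lower bound is zero.

Suppose $k\le k_1$. We have $H=0$ with probability at least $1-kr$, and the reduced process is independent of this event. A position that becomes wrong stays wrong for the rest of the block with probability at least $1-r$. Hence $\Pr(S)\ge(1-kr)\rho(1-r)\ge\rho/2$, and
\[
\E\bigl(2^{-(k-H+\mathbf 1_S)}\bigr)\le2^{-k}\Bigl((1+r)^k-\frac\rho4\Bigr)\le2^{-k}\Bigl(1+2kr-\frac\rho4\Bigr)\le2^{-k}.
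\]
If $k>k_1$, the same expectation is at most $((1+r)/2)^k\le2^{1-k_1}$.

Let $V_j=2^{-K}$, where $K$ is the number of wrong positions at the start of block~$j$. We set $V_j=1$ instead if the optimum was sampled before this block or if $V_{j-1}=1$. We have shown that $\E(V_{j+1})\le\E(V_j)+2^{1-k_1}$.

It remains to bound $\E(V_1)$. We have $V_1=2^{-K_1}$, since an optimal sample in generation $0$ forces $K_1=0$. Any fixed $\mu$ samples of generation $0$ have $\Bin(n,2^{-\mu})$ common zeros. Summing over the possible selected sets gives
\[
\E(V_1)\le2^\lambda\exp(-n2^{-\mu-1})=e^{-\Omega(\sqrt n)}.
\]
The claim follows by applying Markov's inequality after $\lfloor2^{k_1/2}\rfloor$ blocks.
\end{proof}

For Theorem~\ref{thm:lower}, we first bring the reduced process into the clean state and then let one position fall.

\begin{lemma}\label{lem:reset}
Let $\lambda\ge2\mu$. From any state, with probability at least $e^{-O(\lambda)}$, the reduced process reaches within $O(\log^4n)$ generations a state that is clean or has a wrong position.
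\end{lemma}

\begin{proof}
The function $\phi(z)=2z-z^2$ is increasing on $[0,1]$. For an open position with $q=q_{t,i}$, Lemma~\ref{lem:cut} gives
\[
\E\bigl(\phi(Z_{t+1,i}/\mu)\bigr)\le\phi(q)-\frac{q(1-q)}\mu\le\phi(q)-\frac1{2\mu^2}.
\]
From any state, the position thus reaches a border within $2\mu^2$ expected generations. By repeated use of Markov's inequality, it stays open for $B_1=4\mu^2\lceil2\log_2n\rceil$ generations with probability at most $n^{-2}$. A position leaves a border with probability at most $\lambda/n$ per generation. So the expected number of open positions at time $B_1$ is at most $1+B_1\lambda=O(\log^4n)$.

From time $B_1$ on, wait until $M_t>1/2$ or $W_t\le72$. While we wait, no position is wrong, so $W_t$ is at most the number of open positions. Also, the number of zeros in a sample has variance at least $W_t/2>36$. Form $\mu$ pairs of samples and keep the better member of each. Lemma~\ref{lem:pair} gives $\E(W_{t+1})\le W_t+1-6/3=W_t-1$. By additive drift and Markov's inequality, we wait at most $2(1+B_1\lambda)$ generations with probability at least $1/2$.

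If then $M_t>1/2$, all samples have a zero at a maximizing position with probability at least $2^{-\lambda}$. Otherwise, a sample has no zero with probability $\prod_i(1-q_{t,i})\ge e^{-2(W_t+1)}\ge e^{-146}$. The next state is then clean with probability at least $e^{-146\lambda}$.
\end{proof}

\begin{lemma}\label{lem:fall}
Let $\lambda\to\infty$, $\mu/\lambda\to\gamma\in[0,1/e]$ and $n'=(1-o(1))n$. Started in the clean state, the reduced process creates a wrong position within $\log^*n+2$ generations with probability at least $\exp(-(b(\gamma)+o(1))\lambda\log^*n)$.
\end{lemma}

\begin{proof}
Fix any constant $b'>b(\gamma)$. Choose a constant $\zeta\in(0,1]$ such that $a=\gamma(1-\zeta)$ and $p=e^{-1-\zeta}$ satisfy $D(a\,\|\,p)<b'$ and $\gamma\zeta<p$. For $0<\gamma<1/e$, Lemma~\ref{lem:poisson} provides such a value. For $\gamma=0$ take $\zeta=1$, and for $\gamma=1/e$ take $\zeta$ small. Note that $a\le p$. Put $N=\lceil\zeta\mu\rceil$ and $\eps=1/\log^*n$.

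Call a generation \emph{regular} if exactly $\mu-N$ samples have no zero and at least $N$ samples have exactly one zero. After a regular generation, $W_t=N/\mu$. This is $\zeta+o(1)$, because $\mu\to\infty$ or $\zeta=1$. Generation $0$ is regular with probability at least $e^{-O(\lambda)}$.

Now suppose that $W_t=N/\mu$ and $M_t\le\eps$. At most $\mu$ positions are open, so $\sum_iq_{t,i}=1+\zeta+o(1)$. A sample therefore has no zero with probability $p+o(1)$, and exactly one zero with probability $(1+\zeta)p+o(1)$. By (P4), exactly $\mu-N$ samples have no zero with probability at least $e^{-(D(a\|p)+o(1))\lambda}$. Given this, the number of samples with exactly one zero is binomial with mean
\[
\Bigl(\frac{(1-a)(1+\zeta)p}{1-p}+o(1)\Bigr)\lambda\ge p\lambda.
\]
Since $N=(\gamma\zeta+o(1))\lambda$ and $\gamma\zeta<p$, the generation is then regular with probability $1-o(1)$.

Condition on all keys of such a regular generation. The single zeros of the $N$ selected samples that contain one are placed independently, with weights $q_{t,i}/(1-q_{t,i})$. A fixed position with $q_{t,i}=M_t$ receives each of them with probability at least $M_t/\sum_jq_{t,j}\ge1/y_t$, where $y_t=2/M_t\le2\mu$. It receives at least $\lceil\mu\sqrt\eps/\ln y_t\rceil\le N$ of them with probability at least
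\[
y_t^{-\lceil\mu\sqrt\eps/\ln y_t\rceil}\ge\frac{e^{-\mu\sqrt\eps}}{2\mu}=e^{-o(\lambda)}.
\]
Altogether, with probability at least $e^{-b'\lambda}$, generation $t$ is regular and
\[
y_{t+1}\le2\eps^{-1/2}\ln y_t .
\]

We require this to happen as long as $M_t\le\eps$. Then $y_t\le\ell_{t-1}/\eps$ by induction, because $y_1\le2\mu\le\ell_0$ and
\[
y_{t+1}\le2\eps^{-1/2}\bigl(\ell_t+\ln(1/\eps)\bigr)\le\ell_t/\eps .
\]
After at most $\log^*n$ such generations, we therefore have $M_t>\eps$. In the following generation, all samples have a zero at a maximizing position with probability at least $\eps^\lambda$. The total probability is at least
\[
\exp\bigl(-O(\lambda)-b'\lambda\log^*n-\lambda\ln\log^*n\bigr).
\]
As $b'>b(\gamma)$ was arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We verify the hypothesis of Lemma~\ref{lem:blocks}. It only concerns reduced processes with $n'\ge n-n/(16\lambda)$. From the clean state of such a process, all samples contain a zero with probability at least $2^{-\lambda}$, and then some position becomes open or wrong.

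Suppose first that $\lambda\le\sqrt{\ln n}$. An open position becomes wrong in one generation with probability at least $\mu^{-\lambda}$. So we can take $B=2$ and $\rho=(2\mu)^{-\lambda}=n^{-o(1)}$.

Otherwise, Lemmas~\ref{lem:reset} and~\ref{lem:fall} allow $B=O(\log^4n)$ and
\[
\rho=e^{-O(\lambda)}\exp\bigl(-(b(\gamma)+o(1))\lambda\log^*n\bigr)\ge n^{-\alpha-o(1)}.
\]
In both cases $k_1\ge n^{1-\alpha-o(1)}$, and Lemma~\ref{lem:blocks} proves the theorem.
\end{proof}

Under weak selection, a position can fall slowly without paying a factor $e^{-\Omega(\lambda)}$ in every generation.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Consider a reduced process with $n'\ge n-n/(16\lambda)$ in a state without wrong positions. As in the previous proof, at the cost of one generation and a factor $2^{-\lambda}$, we obtain a wrong position or an open position~$i$. In the latter case, we let the count of $i$ double repeatedly until some position is wrong.

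Suppose that no position is wrong and $1\le j\le Z_{t,i}<\mu$. Let $Y$ be the number of zeros of a sample outside position~$i$. We claim that
\begin{equation}\label{eq:mode}
\max_m\Pr(Y=m)\le\frac1e+\frac1{8\lambda}.
\end{equation}
If more than $\sqrt n$ positions are open, then $\Var(Y)\ge(\sqrt n-1)/(2\mu)\to\infty$, and (P2) proves the claim. Otherwise, the number $n''$ of correct positions satisfies $n'-\sqrt n\le n''\le n-1$. They contribute an independent summand $\Bin(n'',1/n)$ to~$Y$. Its largest point probability is
\[
(1-1/n)^{n''}\le e^{-n''/n}\le\frac1e+\frac{n-n''}n\le\frac1e+\frac1{8\lambda},
\]
which again proves \eqref{eq:mode}.

We use the notation of Lemma~\ref{lem:cut}. Applying $F$ to the keys gives $\lambda$ independent uniform numbers. As $\mu\ge\lambda/e$, (P5) shows that with probability at least $1/2$, at most $\mu$ of them are below $1/e$. Given this, none of them lies in $[1/e,\,1/e+j/(4\lambda)]$ with probability at least $(1-j/(2\lambda))^\lambda\ge e^{-j}$. In that case $F(\tau)\ge1/e+j/(4\lambda)$. By \eqref{eq:F} and \eqref{eq:mode},
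\[
F_i(\tau-1)\ge F_i(\tau)-\frac1e-\frac1{8\lambda}\ge\frac j{8\lambda}.
\]
The success probability in Lemma~\ref{lem:cut} is then at least $(j/\mu)\cdot j/(8\lambda)\ge(j/(3\lambda))^2$. Consequently,
\[
\Pr\bigl(Z_{t+1,i}\ge\min\{2j,\mu\}\bigr)\ge\frac12e^{-j}\Bigl(\frac j{3\lambda}\Bigr)^{4j}.
\]

We multiply these bounds over the powers of two $j<\mu$. Since $j\ln(3\lambda/j)\le\sqrt{3\lambda j}$, the product is at least $e^{-O(\lambda)}$, with an absolute constant. Thus Lemma~\ref{lem:blocks} applies with $B=\lceil\log_2\mu\rceil+1$ and $\rho=e^{-O(\lambda)}$. For a large enough absolute constant $C$, we get $k_1\ge3ne^{-C\lambda}\ge3\sqrt n$, and so $2^{k_1/2}\ge\exp(ne^{-C\lambda})$.
\end{proof}

Together, the three theorems determine the smallest efficient population size.

\begin{corollary}\label{cor:min}
Let $c^*=1/\ln(e^2/(e^2-1))$, and let $c>0$ be a constant.
\begin{enumerate}
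\item If $c<c^*$ and $\lambda\le c\ln n/\log^*n$, then for every choice of $\mu<\lambda$ we have $T\ge\exp(n^{1-c/c^*-o(1)})$ with probability $1-o(1)$.
\item If $c>c^*$, there is a constant $\gamma>0$ such that $\E(T)=O(n\log n)$ for $\lambda=\lceil c\ln n/\log^*n\rceil$ and $\mu=\lceil\gamma\lambda\rceil$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, it suffices to consider subsequences along which $\mu/\lambda$ converges to some~$\gamma$. If $\gamma\le1/e$, use Theorem~\ref{thm:lower} and $b(\gamma)\le b(0)=1/c^*$. If $\gamma>1/e$, use Theorem~\ref{thm:weak}. For the second claim, choose by continuity a $\gamma\in(0,1/e)$ with $c\,b(\gamma)>1$, and apply Theorem~\ref{thm:upper}.
\end{proof}

\section*{Conclusions}

For a constant ratio $\lambda/\mu$, the UMDA becomes efficient on \om{} at a population size of order $\log n$ if $\lambda\le e\mu$, and of order $\log n/\log^*n$ otherwise. In the second case we have found the leading constant, and the running time drops from $\exp(n^{\Omega(1)})$ directly to $O(n\log n)$. Since $\log^*n$ grows extremely slowly, these are asymptotic statements and not advice for choosing parameters at practical problem sizes.

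Several questions remain. For $\lambda\le e\mu$ we have determined only the order of the threshold. We have not described how the two orders meet as $\mu/\lambda$ approaches $1/e$ from below, or how the threshold returns to that of the $(1,\lambda)$~EA as $\mu$ decreases to~$1$. The conjecture in~\cite{KWsurvey} also has a counterpart for the compact genetic algorithm, which we have not treated.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:poisson}}

For $\theta>0$, put
\[
u=1-e^{-\theta},\qquad\zeta=1-\frac\theta{e^\theta-1},\qquad p=e^{-1-\zeta},\qquad s=\frac{up}{1-up}.
\]
From $\tanh(\theta/2)\le\theta/2\le\sinh(\theta/2)$, we get
\begin{equation}\label{eq:zeta}
0<\zeta\le\theta/2,\qquad0<1-\zeta\le e^{-\theta/2}.
\end{equation}
The ratio $s/\theta$ is continuous in~$\theta$. It tends to $1/e$ as $\theta\to0$ and to $0$ as $\theta\to\infty$. We can therefore fix $\theta$ such that $s=\gamma\theta$.

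\paragraph{The first item.}
The variational formula for the relative entropy gives $D(a\,\|\,P)\ge-\theta a-\ln(1-uP)$, with equality if $a=e^{-\theta}P/(1-uP)$. Hence
\[
D\bigl(\gamma(1-z)\,\|\,e^{-1-z}\bigr)\ge-s(1-z)-\ln(1-ue^{-1-z}).
\]
The right-hand side is convex in $z$, and its derivative vanishes at $z=\zeta$. At this point equality holds, because $\gamma(1-\zeta)=s/(e^\theta-1)=e^{-\theta}p/(1-up)$. Thus the minimum in \eqref{eq:b} is attained at $\zeta$, and
\begin{equation}\label{eq:bs}
b(\gamma)=\ln(1+s)-s(1-\zeta).
\end{equation}
By \eqref{eq:zeta} and $up\le1/e$, we also have $\gamma\zeta\le s/2<p$.

\paragraph{The function $h$.}
Let $x=w+1\ge1$, $Y\sim\Po(x)$, $\pi_j=\Pr(Y=j)$ and $m_0=\lfloor x\rfloor$. The largest point probability $\pi^*=\pi_{m_0}$ is continuous and non-increasing in~$x$. Define
\[
\kappa=\kappa(x)=\min\{1,\pi^*/p\},\qquad h(w)=s\int_1^{w+1}\kappa(y)\,\mathrm dy.
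\]
Then $h$ is increasing, concave and differentiable, and $h'(w)/\gamma=\kappa\theta$. With $Q_m=\E(e^{-\kappa\theta(m-Y)^+})$, we have to prove
\begin{equation}\label{eq:goal}
Q_m\le\exp\bigl(-b(\gamma)+s\kappa(x-m-1)\bigr)\qquad\text{for all }m\ge1.
\end{equation}

We need a bound on the lower tail of $Y$. The function $\psi(x)=\Pr(Y<m_0)+(x-m_0)\pi_{m_0}$ is continuous and satisfies $\psi(1)=1/e$. Between integers, its derivative is $(m_0+1-x)(\pi_{m_0}-\pi_{m_0-1})\ge0$. So $\psi\ge1/e$. Since $\pi_j\le\pi^*$ for all $j$, and $1/e=pe^\zeta\ge p(1+\zeta)$, it follows that
\begin{equation}\label{eq:tail}
\Pr(Y<j)\ge\frac1e-\pi^*(x-j)\ge p(1+\zeta)-\pi^*(x-j)
\end{equation}
for all integers $j\le m_0+1$.

\paragraph{The range $1\le m\le m_0+1$.}
Let $A$ be exponentially distributed with mean $1$ and independent of $Y$, and let $G=\lfloor A/(\kappa\theta)\rfloor$. Then $\Pr(G\ge j)=e^{-\kappa\theta j}$ for integers $j\ge0$, so $1-Q_m=\Pr(Y<m-G)$. We show that
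\begin{equation}\label{eq:linear}
1-Q_m\ge up\bigl(\zeta-\kappa(x-m-1)\bigr).
\end{equation}

\textbf{Case 1:} $\pi^*\le p$, so that $\pi^*=\kappa p$. The event $A<\theta$ has probability~$u$. As the density of $A$ is decreasing, $\Pr(G\ge j\mid A<\theta)\le(1-j\kappa)^+\le(1-\kappa)^j$ for $j\ge1$. Hence $\E(\kappa G\mid A<\theta)\le1-\kappa$. Applying \eqref{eq:tail} with $j=m-G$ on the event $A<\theta$ gives
\[
1-Q_m\ge up\bigl(1+\zeta-\kappa(x-m)-(1-\kappa)\bigr),
\]
which is \eqref{eq:linear}.

\textbf{Case 2:} $\pi^*>p$, so that $\kappa=1$. Here $\Pr(G=0)=u$, and it suffices to show $\Pr(Y<m)\ge p(1+\zeta-(x-m))$. For $m=m_0+1$, this follows from \eqref{eq:tail}, since $x-m<0$. For $m\le m_0$, write $Y$ as an independent sum of $\Po(m)$ and $\Po(x-m)$. Then
\[
\Pr(Y<m)\ge\psi(m)e^{-(x-m)}\ge pe^{\zeta-(x-m)}\ge p\bigl(1+\zeta-(x-m)\bigr).
\]

This proves \eqref{eq:linear}. As $up=s/(1+s)$, it can be rewritten as
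\[
Q_m\le\frac{1+s(1-\zeta)+s\kappa(x-m-1)}{1+s}.
\]
Now $1+y\le e^y$ and \eqref{eq:bs} give \eqref{eq:goal} for $m\le m_0+1$.

\paragraph{The range $m>m_0+1$.}
By induction, it suffices to show $Q_{m+1}\le(1-s\kappa)Q_m$ for all $m\ge m_0+1$. Put
\[
\beta=e^{-\kappa\theta},\qquad P=\Pr(Y\le m),\qquad S=\sum_{j\le m}\beta^{m-j}\pi_j .
\]
Then $Q_m=1-P+S$ and $Q_m-Q_{m+1}=(1-\beta)S$. By (P5), $P\ge1/2$.

The sequence $(\pi_j)$ is log-concave, so both $\pi_j/\Pr(Y\le j)$ and $\Pr(Y>j)/\pi_j$ are non-increasing in~$j$. By the first property, $m-Y$ conditioned on $Y\le m$ is dominated by a geometric variable on $\{0,1,\dots\}$ with success probability $\pi_m/P$. Therefore
\[
S\ge\frac{\pi_m}{1-\beta+\beta\pi_m/P}.
\]
By the second property and \eqref{eq:tail}, we have $(1-P)/\pi_m\le\Pr(Y>m_0)/\pi^*\le(1-1/e)/\pi^*$. Combining these bounds gives
\[
\frac{Q_m}{Q_m-Q_{m+1}}\le\frac1{1-\beta}+\frac{\beta(1-P)}{(1-\beta)P}+\frac{1-P}{\pi_m}\le\coth\frac{\kappa\theta}2+\frac{1-1/e}{\pi^*}.
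\]
The function $y\coth y$ is increasing for $y>0$, and $\kappa\le\min\{1,\pi^*/p\}$. Hence
\[
\frac{\kappa Q_m}{Q_m-Q_{m+1}}\le\coth\frac\theta2+\frac{1-1/e}p=\frac2u-1+\frac{1-1/e}p .
\]

It remains to check that the right-hand side is at most $1/s=1/(up)-1$. With $y=e^{-\theta/2}$, so that $u=1-y^2$, this is equivalent to
\[
2e^2p\le e+e(e-1)y^2 .
\]
By \eqref{eq:zeta} and convexity, $e^2p=e^{1-\zeta}\le e^y\le1+(e-1)y$. Finally, the quadratic $e+e(e-1)y^2-2-2(e-1)y$ has the minimum value $e+1/e-3>0$. This proves \eqref{eq:goal} and the lemma.\qed

\end{document}
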